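\documentclass[aps,pra,twocolumn,amsmath,amssymb,amsfonts]{revtex4}

\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Query Complexity of Quantum Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of quantum simulated annealing is the length of a cooling schedule times the inverse square root of a spectral gap. We show that in the black-box model this product cannot be avoided, even for single-spin-flip dynamics. Consider a classical Hamiltonian on $n$ spins whose norm is at most $K$ times its excitation energy and whose Metropolis chain has gap at least $\delta$ at every temperature. For $2^{-cn}\le\delta\le c/n$ and $K_0\le K\le 2^n$, with absolute constants $c$ and $K_0$, finding a ground state takes $\Theta(\ell/\sqrt{\delta})$ quantum evaluations of the energy, where $\ell^2=n\ln(1+K\ln(1/\delta)/n)$. Randomized algorithms need $\Omega(\ell/\delta)$ evaluations. The lower bounds come from a nonlocal Hamiltonian whose cooling solves $\Theta(\ell)$ search problems one after another. The upper bound uses a fixed schedule, with the temperature held in superposition.
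\end{abstract}


\maketitle

\section{Introduction}

Simulated annealing looks for a minimum of an energy function $E$ on a set of $d$ states by following the Boltzmann-Gibbs distributions $\pi_\beta\propto e^{-\beta E}$ from $\beta=0$ to a large value of $\beta$. Its rigorous analysis usually rests on one assumption: the Markov chains used along the way have spectral gap at least $\delta$. We ask how much a quantum computer can gain from this assumption.

Let $K$ bound the ratio between the largest energy and the excitation energy $\gamma$. Somma, Boixo, Barnum, and Knill \cite{Somma} used Szegedy's walks \cite{Szegedy} to reduce the dependence on the gap to $1/\sqrt\delta$. Wocjan and Abeyesinghe \cite{WA} replaced their Zeno measurements by amplitude amplification, and found a ground state in
\[
\tilde O\big(K\ln d/\sqrt\delta\big)
\]
walk steps \cite[Corollary 4]{WA}. The factor $K\ln d$ is the length of their cooling schedule. Harrow and Wei \cite{HW}, building on \v{S}tefankovi\v{c}, Vempala, and Vigoda \cite{SVV}, shortened the schedule to $O(\sqrt{\ln d\,\ln K})$ for integer energies. They pay further logarithmic factors to find it adaptively and to suppress errors. Cornelissen, Apers, and Gribling \cite{CAG} recently showed how to follow a given schedule without accumulating errors, using the transducers of \cite{BJY}.

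All these costs are products of a schedule length and $1/\sqrt\delta$. Each factor has a justification of its own. The second is the cost of one Grover search. For the first, there are lower bounds on the length of schedules \cite{SVV,WFS} and on the number of Gibbs samples needed to estimate a partition function \cite{Guo}. An algorithm that only wants a ground state, however, is not obliged to follow a schedule.

The closest earlier result is that of Boixo and Somma \cite{BS}, who proved that path length and inverse gap multiply for general paths of quantum Hamiltonians. There the path can be chosen freely. In annealing it is generated by a single classical function, which the algorithm may evaluate anywhere. Other related lower bounds concern ground-state preparation from one guiding state \cite{Chen} and classical Gibbs sampling with one hidden well \cite{Olivucci}. We know of no earlier bound showing that the two factors multiply for quantum algorithms with access to the energy.

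We prove that they do, for the standard Metropolis chain on $n$ spins. Put
\begin{equation}\label{eq:ell}
\ell=\sqrt{n\,\ln\Big(1+\frac{K\ln(1/\delta)}{n}\Big)}\,.
\end{equation}
For $2^{-cn}\le\delta\le c/n$ and $K_0\le K\le2^n$, the quantum query complexity of finding a ground state is $\Theta(\ell/\sqrt\delta)$, with no logarithm hidden. The randomized query complexity is $\Omega(\ell/\delta)$. The gap at $\beta=0$ is $1/n$, so this range reaches the fastest possible chains up to a constant. For instance, when $K=n$ and $\delta=c/n$, the bound $\tilde O(n^{5/2})$ of \cite{WA} can be lowered to $O(n\sqrt{\ln\ln n})$ and no further.

The lower bound is the main contribution. We let the magnetization of some of the spins serve as a clock. As the system cools, the clock passes through $\Theta(\ell)$ thermally distinguishable positions, and each position poses a new search problem to the other spins. Hidden paths in the hypercube are familiar from lower bounds for local search \cite{Aldous,Aaronson,Zhang}, and Zhang's construction also reserves coordinates for a clock. The new difficulty is to keep the spectral gap on the whole cube at every temperature, losing only a constant factor however long the path is.

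Section~II fixes the model. Section~III provides three primitives: a clock, a lock, and a method for preparing quantum samples. In Section~IV we assemble clocks and locks into a Hamiltonian and prove the lower bounds. In Section~V we give the matching algorithm and state the final result.

\section{Metropolis chains and queries}

Let $\Omega=\{0,1\}^n$. The chain $P_\beta$ moves from $x$ to each neighbor $x'$ in the hypercube with probability
\[
p_{xx'}=\frac1{2n}\min\big\{1,e^{-\beta(E(x')-E(x))}\big\}
\]
and otherwise stays at $x$. Its eigenvalues lie in $[0,1]$. The quantum sample of its stationary distribution is $|\pi_\beta\>=\sum_x\sqrt{\pi_\beta(x)}|x\>$.

\begin{definition}[Annealing instance]
A function $E:\Omega\to[0,K\gamma]$ is an $(n,K,\delta)$-instance if every state that is not a ground state has energy at least $\min E+\gamma$, and $P_\beta$ has spectral gap at least $\delta$ for all $\beta\ge0$.
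\end{definition}

The algorithm knows $n,K,\delta,\gamma$ and a finite set containing the values of $E$. An {\em energy query} adds a binary code for $E(x)$ to an answer register, modulo two. All operations that do not depend on $E$ are free.

The cost in \cite{WA} is measured by {\em quantum updates} $U_\beta|x\>|0\>=|x\>|p_x\>$, where $|p_x\>=\sum_{x'}\sqrt{p_{xx'}}|x'\>$. A walk step consists of four updates. An arbitrary extension of this map to a unitary could leak the answer, so we fix a standard one. We take $|0\>$ to be a blank symbol, orthogonal to all states of $\Omega$, and let $U_\beta$ apply
\begin{equation}\label{eq:update}
I-\big(|0\>-|p_x\>\big)\big(\<0|-\<p_x|\big)
\end{equation}
to the second register. An update controlled on a register holding $\beta$ counts as one query. Our quantum lower bound permits both kinds of queries, and our algorithm needs only one kind, whichever is available.

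We bound gaps through Poincar\'e inequalities. For a weight function $\mu\ge0$ and a real function $F$ on a hypercube, let
\begin{align*}
\cV_\mu(F)&=\min_a\sum_x\mu(x)\,(F(x)-a)^2,\\
\cD_\mu(F)&=\sum_{\{x,x'\}}\min\{\mu(x),\mu(x')\}\,(F(x)-F(x'))^2,
\end{align*}
where the second sum is over edges. Let $\tau(\mu)$ be the least $\tau$ such that $\cV_\mu\le\tau\cD_\mu$. By the variational principle,
\begin{equation}\label{eq:gaptau}
\mathrm{gap}(P_\beta)=\frac1{2n\,\tau(e^{-\beta E})}\,.
\end{equation}
Constant weights have $\tau=1/2$. For a product of weights on disjoint sets of spins, $\tau$ is at most the maximum over the factors.

\section{Primitives}

\subsection{Clocks}

We write $|u|$ for the Hamming weight of $u$. The first lemma is an application of path coupling \cite{BD}.

\begin{lemma}\label{lem:clock}
Let $\mu(u)=\phi(|u|)$ on $\{0,1\}^N$, where $\phi$ is positive on $\{0,\ldots,w_0\}$ and zero beyond. Suppose that the ratios $\alpha(w)=\phi(w+1)/\phi(w)$, $0\le w\le w_0$, are nonincreasing and at most $1$. Then $\tau(\mu)\le1$.
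\end{lemma}
\noindent
{\bf Proof:} On the support of $\mu$, let each $1$ flip at rate $1$ and each $0$ at rate $\alpha(|u|)$. This process is reversible, with Dirichlet form $\cD_\mu$. Call two states close if they have the form $(u,u+e_j)$ or $(v+e_j,v+e_k)$. We couple two copies started from a close pair.

In the first case, common ones flip together, and a flip of spin $j$ in either copy merges the pair. A common zero flips in both copies at rate $\alpha(|u|+1)$, and in $u$ alone at rate $\alpha(|u|)-\alpha(|u|+1)$. The last move gives a close pair of the second form.

In the second case, all spins other than $j,k$ flip together. A flip of $j$ in one copy is paired with a flip of $k$ in the other, which merges the pair.

Thus the pair stays close until it merges, and it merges at rate at least $1$. Take a nonconstant eigenfunction of the generator with eigenvalue $-\lambda$, and a close pair on which its difference is largest. The coupling gives $e^{-\lambda t}\le e^{-t}$, so $\lambda\ge1$.

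\subsection{Locks}

A {\em register} consists of $n'$ spins divided into $b$ blocks of equal size. Its {\em value} is the string of the $b$ block parities. There are $m=2^b$ values, and we assume $m\ge n'$. With this encoding every spin flip changes the value, so the chain wastes no time in searching through the values.

The price is that a register with a fixed value cannot move at all. We therefore use locks that tolerate one wrong register. For $C$ registers with values $y=(y_1,\ldots,y_C)$ and a tuple of values $p$, let $\dist(y,p)$ count the registers in which they differ, and put
\[
\chi_p(y)=\max\{\dist(y,p)-1,\,0\}\,.
\]
We call $\{y:\chi_p(y)=0\}$ the {\em star} around $p$.

\begin{lemma}\label{lem:lock}
Fix $C\ge2$. For every $p$ and every $\lambda\in[0,1]$, the weight $\mu=\lambda^{\chi_p(y)}$ on the $Cn'$ spins satisfies $\tau(\mu)=O(m/n')$. Here $0^0=1$, and the constant depends only on $C$.
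\end{lemma}
\noindent
{\bf Proof:} Consider first a function $F$ of one register. Let $|\nabla F|^2$ be the sum of its squared differences over all spin flips, so that $\Ex|\nabla F|^2=4\sum_S|S|\hat F(S)^2$ in terms of Fourier coefficients. We claim that for every value $v$,
\begin{equation}\label{eq:trace}
\Ex\big[(F-\Ex F)^2\,\big|\,\mbox{value}=v\big]\le\kappa\,\Ex|\nabla F|^2,
\end{equation}
where $\kappa=3m/n'$.

Call two sets of spins equivalent if their symmetric difference is a union of blocks. Given the value, equivalent characters agree up to sign and inequivalent characters are orthogonal. By the Cauchy-Schwarz inequality within each class, the left side of (\ref{eq:trace}) is at most $\sum_S|S|\hat F(S)^2$ times the largest sum of $1/|S|$ over the nonempty members of a class. Each class has a member containing at most half of every block. Complementing $t$ blocks of this member yields a set of size at least $tn'/(2b)$. The sum is therefore at most
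\[
1+\frac{2b}{n'}\sum_{t=1}^b\binom bt\frac1t\le1+\frac{8m}{n'}\le4\kappa\,,
\]
where we used $1/t\le2/(t+1)$. This proves (\ref{eq:trace}). Averaging over $v$ shows that it also holds without the conditioning.

Now take $C$ registers. For $A\subseteq\{1,\ldots,C\}$, let $Q_A$ be the set of spin configurations with $y_t=p_t$ for all $t\notin A$. Write $\Ex_A$ and $\|\cdot\|_A$ for the uniform average and the corresponding $L^2$ norm on $Q_A$. For $A\ne\emptyset$, define
\[
e_A=\sum_{t\in A}\Ex_A|\nabla_tF|^2,\qquad
\omega_A=\lambda^{|A|-1}|Q_A|\,,
\]
where $\nabla_t$ involves the spins of register $t$. The weight $\mu$ is the maximum of the functions $\lambda^{|A|-1}1_{Q_A}$ over nonempty $A$. Hence, for any constant $a$,
\[
\omega_Ae_A\le2\cD_\mu(F),\qquad
\cV_\mu(F)\le\sum_{A\ne\emptyset}\omega_A\|F-a\|_A^2\,.
\]
It suffices to find $a$ such that each $\|F-a\|_A^2$ is at most $O(\kappa)$ times a sum of terms $e_{A'}$ with $\omega_{A'}\ge\omega_A$.

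For $t\in A$, the average of $F$ over all spins of register $t$ has the same distribution on $Q_A$ as on $Q_{A\setminus\{t\}}$. By (\ref{eq:trace}), it is within $\sqrt{\kappa e_A}$ of $F$ in both norms. Thus
\begin{equation}\label{eq:step}
\big|\,\|F-a\|_A-\|F-a\|_{A\setminus\{t\}}\big|\le2\sqrt{\kappa e_A}\,.
\end{equation}
Note that $\omega_A$ is proportional to $(m\lambda)^{|A|-1}$.

If $m\lambda\ge1$, let $a$ be the mean of $F$ on the whole cube. Then $\|F-a\|_A^2\le e_A$ for $A=\{1,\ldots,C\}$. Descending to any other $A$ by (\ref{eq:step}) involves only supersets of $A$, whose weights are at least $\omega_A$.

If $m\lambda<1$, let $a=\Ex_\emptyset F$. The set $Q_\emptyset$ is a product over the registers, so subadditivity of the variance and (\ref{eq:trace}) give $\|F-a\|_\emptyset^2\le\kappa\sum_te_{\{t\}}$. Ascending to $A$ by (\ref{eq:step}) adds only nonempty subsets of $A$. These, and all singletons, have weight at least $\omega_A$. This completes the proof.

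\subsection{Preparation along a fixed schedule}

The last primitive is used only for the upper bound. It follows a fine schedule at a cost determined by the total loss of overlap, without knowing where the loss occurs. The use of a catalyst vector and the final step of the proof are from \cite{BJY}. Catalysts obtained by inverting the generator of a chain also appear in \cite{CAG}.

\begin{lemma}\label{lem:prep}
Let $\cA$ be a known subspace of $\cK$, let $R_0,\ldots,R_J$ be reflections on $\cK$, and let $\psi_j\in\cA$ be unit vectors with $R_j\psi_j=\psi_j$. Suppose that
\[
\<\xi|I-R_j|\xi\>\ge\delta\|\xi\|^2\quad\mbox{for }\xi\in\cA,\ \xi\perp\psi_j\,.
\]
Suppose also that the overlaps $o_j=\<\psi_j|\psi_{j+1}\>$ are positive and that $\sum_j\ln(1/o_j)\le\sigma\le\epsilon/4$, for known $\sigma>0$ and $\epsilon\le1$. Then $\psi_0$ can be converted into $\psi_J$, with error at most $\epsilon$ in norm, by
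\[
O\Big(1+\epsilon^{-2}\sqrt{(J+1)\sigma/\delta}\Big)
\]
controlled calls to $\sum_j|j\>\<j|\otimes R_j$.
\end{lemma}
\noindent
{\bf Proof:} Set $\psi_{-1}=\psi_0$ and $\psi_{J+1}=\psi_J$. Rescale the vectors to $\phi_j=\alpha_j\psi_j$, with $\alpha_{-1}=1$ and $\alpha_j\alpha_{j+1}o_j=1$. Then $\alpha_0=1$, $\alpha_{J+1}=1/\alpha_J$, and $|\ln\alpha_j|\le\sigma$. Adjacent $\phi_j$ have inner product $1$, so
\[
\xi_j=\phi_{j-1}-\phi_{j+1}\qquad(0\le j\le J)
\]
is orthogonal to $\psi_j$. Projecting its two terms onto $\psi_j^\perp$ and using $1-o_j^2\le2\ln(1/o_j)$, we get
\[
\sum_j\|\xi_j\|^2\le4e^{2\sigma}\sum_j(1-o_j^2)\le16\sigma\,.
\]
Let $\Pi$ project onto $\cA$. Solve $\Pi(I-R_j)\zeta_j=\xi_j$ with $\zeta_j\in\cA\cap\psi_j^\perp$, and put $q_j=(I-R_j)\zeta_j$. Then $R_jq_j=-q_j$, $\Pi q_j=\xi_j$, and
\[
\|q_j\|^2=2\<\zeta_j|\xi_j\>\le2\|\xi_j\|^2/\delta\,.
\]
With $\eta=\frac14\sqrt{(J+1)\delta/\sigma}$, define the catalyst
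\[
v=\frac1{2\sqrt\eta}\bigoplus_{j=0}^J(\phi_j+\eta q_j)\,.
\]
Since $\phi_j\perp q_j$,
\[
\|v\|^2\le\frac{J+1}{2\eta}+\frac{8\eta\sigma}\delta=4\sqrt{(J+1)\sigma/\delta}\,.
\]

For the moment, let $\phi_{-1}=\phi_0,\phi_1,\ldots,\phi_{J+1}$ be arbitrary complex numbers, with $\xi_j$ defined as above. The sum $\mathrm{Re}\sum_{j=0}^J\bar\phi_j\xi_j$ telescopes to $|\phi_0|^2-\mathrm{Re}\,\bar\phi_J\phi_{J+1}$. It follows that the two vectors
\begin{align*}
&\Big(\phi_0,\ \frac{\phi_J-\phi_{J+1}}2,\ \Big(\frac{\phi_j-\eta\xi_j}{2\sqrt\eta}\Big)_{j=0}^J\Big),\\
&\Big(\frac{\phi_J+\phi_{J+1}}2,\ 0,\ \Big(\frac{\phi_j+\eta\xi_j}{2\sqrt\eta}\Big)_{j=0}^J\Big)
\end{align*}
always have the same norm. Both are linear in $\phi$. Hence one unitary $V$ on $\C^{J+3}$, depending only on $J$ and $\eta$, maps the first to the second for every $\phi$.

Return to the vectors $\phi_j$. Let $W$ apply $I\oplus I\oplus R_0\oplus\cdots\oplus R_J$, followed by $V\otimes\Pi-I\otimes(I-\Pi)$. Treating the components in $\cA$ and $\cA^\perp$ separately gives $W(a\oplus v)=a'\oplus v$, where
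\[
a=(\psi_0,\ \sinh\theta\,\psi_J),\qquad a'=(\cosh\theta\,\psi_J,\ 0),
\]
and $\theta=\ln\alpha_J$.

Take the direct sum of $T$ copies of the space containing $a$ and one copy of the space containing $v$. Apply $W$ to each of the $T$ copies in turn, together with the last summand. This maps
\[
\frac{a\oplus\cdots\oplus a\oplus v}{\sqrt T}\quad\mbox{to}\quad\frac{a'\oplus\cdots\oplus a'\oplus v}{\sqrt T}\,.
\]
The algorithm starts instead with $(\psi_0,0)$ in place of $a$ and $0$ in place of $v$. This state is $\psi_0$ tensored with a uniform counter. The result differs from $\psi_J$ tensored with that counter by at most
\[
|\sinh\theta|+\cosh\theta-1+\frac{2\|v\|}{\sqrt T}\le\frac\epsilon2+\frac{2\|v\|}{\sqrt T}\,.
\]
Any $T\ge16\|v\|^2/\epsilon^2$ suffices.

\section{A hard Hamiltonian}

Let $r,s,b$ be positive integers, where $r\ge12$ is a multiple of $6$, and assume
\begin{equation}\label{eq:param}
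N=8(r+1)s\le\frac n2,\quad b\le\frac n{16},\quad m=2^b\ge n\,.
\end{equation}
We use $N$ spins as a clock and write $w$ for their Hamming weight. We also form eight registers of $n'=b\lfloor n/(16b)\rfloor\ge n/32$ spins each. The values of the first six are denoted by $y$, and those of the last two by $y'$. The energy does not depend on any remaining spins.

Choose independent uniform {\em keys} $k_1,\ldots,k_r\in\{0,1\}^b$, and set $k_j=0$ for $j\le0$. Index the first six registers modulo $6$, and say that $y$ {\em matches} key $j$ if $y_{j\bmod6}=k_j$. For $0\le i\le r$, let $p_i$ be the tuple that matches the keys $i-5,\ldots,i$, and let $X_i$ be the star around it. Thus $y\in X_i$ when $y$ matches at least five of these six keys. Since $p_i$ and $p_{i+1}$ differ in at most one register,
\begin{equation}\label{eq:stars}
|X_i|=6m-5,\qquad|X_i\cap X_{i+1}|\ge m\,.
\end{equation}
Call the keys {\em good} if $X_i\cap X_j=\emptyset$ whenever $j\ge i+6$. For such $i$ and $j$, the tuple $p_j$ is uniform and independent of $p_i$, and the stars meet only if their centers agree in at least four registers. So the keys are good except with probability at most $15r^2/m^4\le15/m^2$.

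The clock has the convex energy
\[
f(w)=\sum_{v=0}^{w-1}g(v),\qquad g(v)=(1+s^{-2})^v,
\]
and the marks $a_i=N/8+(r-i)s$ for $0\le i\le r$. Put
\[
D=b\,g(N/4),\qquad\gamma=b\,g(N/8)/5\,.
\]
We define $r+2$ partial energies. The first is finite everywhere:
\[
E_0=f(\max\{w,a_0\})+D\,\chi_{p_0}(y)\,.
\]
For $1\le i\le r$, let
\[
E_i=f(\max\{w,a_i\})\quad\mbox{if }y\in X_i,\ w<a_i+2s\,.
\]
Finally, let
\[
E_{r+1}=f(a_r)-\gamma+\gamma\,\chi_{(0,0)}(y')\quad\mbox{if }y\in X_r,\ w\le a_r\,.
\]
Outside the stated domains, $E_i=\infty$. The Hamiltonian is
\[
E=\min_{0\le i\le r+1}E_i\,.
\]
In words, the clock gains energy by running down, and the star $X_i$ lets it collect this gain as far as the mark $a_i$. To go further, the registers must find the next key.

The minimum of $E$ is $f(a_r)-\gamma$, all other values are at least $f(a_r)$, and every ground state has $y\in X_r$. Moreover, $E\le f(N)+5D\le(N+5b)g(N)$. Hence, after adding the constant $\gamma$, the energies lie in $[0,K\gamma]$ provided that
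\begin{equation}\label{eq:range}
(5N+26b)\,e^{N/s^2}\le Kb\,.
\end{equation}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c_1\in(0,1]$ such that, under (\ref{eq:param}) and for good keys, $P_\beta$ has spectral gap at least $c_1/m$ for every $\beta\ge0$.
\end{theorem}
\noindent
{\bf Proof:} We decompose the Gibbs weight into overlapping pieces, in the spirit of Madras and Randall \cite{MR}. Let $\mu=e^{-\beta E}$ and $\mu_i=e^{-\beta E_i}$, with $\mu_i=0$ where $E_i=\infty$. Then $\mu=\max_i\mu_i$, and at most eight of the $\mu_i$ are nonzero at any point. Up to a scalar, each $\mu_i$ is a product of a clock weight as in Lemma~\ref{lem:clock}, lock weights as in Lemma~\ref{lem:lock}, and a constant weight. Therefore
\begin{equation}\label{eq:pieces}
\sum_i\cV_{\mu_i}(F)\le O\Big(\frac mn\Big)\sum_i\cD_{\mu_i}(F)\le O\Big(\frac mn\Big)\cD_\mu(F)\,.
\end{equation}

Define the masses and overlaps
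\[
Z_i=\sum_x\mu_i(x),\qquad Y_i=\sum_x\min\{\mu_i(x),\mu_{i+1}(x)\}\,.
\]
We will prove that, for an absolute constant $C_1$ and all $0\le i\le r$,
\begin{equation}\label{eq:cut}
\min\Big\{\sum_{j\le i}Z_j,\ \sum_{j>i}Z_j\Big\}\le C_1Y_i\,.
\end{equation}

First we show that this suffices. Let $F_i$ be the mean of $F$ under $\mu_i$. Shift $F$ so that $F_i=0$ at a median index $i$ of the masses $Z_i$. Telescoping from that index, and then using the Cauchy-Schwarz inequality and $Y_i\le\min\{Z_i,Z_{i+1}\}$, we obtain
\begin{align*}
\sum_jZ_jF_j^2&\le C_1\sum_iY_i\,|F_{i+1}^2-F_i^2|\\
&\le2C_1\Big(\sum_jZ_jF_j^2\sum_iY_i(F_{i+1}-F_i)^2\Big)^{1/2}.
\end{align*}
Comparing both means with $F(x)$ on the overlap gives
\[
Y_i(F_{i+1}-F_i)^2\le2\cV_{\mu_i}(F)+2\cV_{\mu_{i+1}}(F)\,.
\]
Consequently,
\begin{align*}
\cV_\mu(F)&\le\sum_i\cV_{\mu_i}(F)+\sum_iZ_iF_i^2\\
&\le(1+16C_1^2)\sum_i\cV_{\mu_i}(F)\,.
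\end{align*}
The theorem then follows from (\ref{eq:pieces}) and (\ref{eq:gaptau}).

It remains to prove (\ref{eq:cut}). Let $\nu(w)=\binom Nwe^{-\beta f(w)}$. The ratio
\[
\rho(w)=\frac{\nu(w+1)}{\nu(w)}=\frac{N-w}{w+1}\,e^{-\beta g(w)}
\]
is decreasing, so $\nu$ is unimodal. The fraction $(N-w)/(w+1)$ exceeds $3$ for $w<N/4$ and is less than $7$ for $w\ge N/8$. Also, $g(w+s)\ge(1+1/s)g(w)$.

Divide all masses and overlaps by the number of configurations of the non-clock spins for which $y$ lies in a given star. Since $\sum_{w<a_i}\binom Nw\le\frac12\binom N{a_i}$, we have
\begin{align*}
Z_0&\le\tfrac32\Lambda_0\,\nu(w\ge a_0),\\
Z_i&\le\tfrac32\,\nu(a_i\le w<a_i+2s)\qquad(1\le i\le r),\\
Z_{r+1}&\le\tfrac32\Lambda_1\,\nu(a_r).
\end{align*}
The factors $\Lambda_0,\Lambda_1\ge1$ account for the locks in $E_0$ and $E_{r+1}$:
\[
\Lambda_0=\sum_{t=1}^6\binom6t(me^{-\beta D})^{t-1},\qquad
\Lambda_1=1+\frac{2e^{\beta\gamma}}m\,.
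\]
By the choice of $D$ and $\gamma$, we have $\Lambda_0\le63$ if $\beta g(N/4)\ge1$, and $\Lambda_1\le3$ if $\beta g(N/8)\le3$.

Let $i<r$ and $a=a_i$, so that $N/8+s\le a\le N/4-s$. The two sums in (\ref{eq:cut}) are at most
\[
O(\Lambda_0)\,\nu(w\ge a)\quad\mbox{and}\quad O(\Lambda_1)\,\nu(w<a+s),
\]
respectively. Both $\mu_i$ and $\mu_{i+1}$ equal $e^{-\beta f(w)}$ when $y\in X_i\cap X_{i+1}$ and $a\le w<a+s$. By (\ref{eq:stars}) and unimodality,
\[
6Y_i\ge\nu(a\le w<a+s)\ge s\min\{\nu(a),\nu(a+s)\}\,.
\]

Suppose that $\nu(a+s)\le\nu(a)$. Then $\rho(v)\le1$ at $v=a+s-1<N/4$. This forces $\beta g(v)>1$. Hence $\Lambda_0\le63$ and $\rho(v+s)\le e^{-1/s}$. Summing a geometric series gives $\nu(w\ge a+s)=O(s)\,\nu(a+s)$. So the first sum in (\ref{eq:cut}) is $O(Y_i)$.

Suppose instead that $\nu(a+s)>\nu(a)$. Then $\rho(a)>1$, so $\beta g(a)<\ln7$ and $\Lambda_1\le3$. We claim that $\rho(a-s)\ge e^{1/(2s)}$. If $\beta g(a-s)\le1/2$, this follows from $\rho(a-s)\ge3e^{-1/2}$. Otherwise it follows from $\rho(a)>1$ and $\beta g(a)-\beta g(a-s)>1/(2s)$. Therefore $\nu(w<a)=O(s)\,\nu(a)$, and the second sum in (\ref{eq:cut}) is $O(Y_i)$.

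For the last cut, $i=r$, we have $Y_r\ge\nu(a_r)$. If $\beta g(N/8)\le3$, then $Z_{r+1}=O(Y_r)$. Otherwise $\Lambda_0\le63$ and $\rho(w)\le7e^{-3}<1/2$ for all $w\ge a_r$, so $\sum_{j\le r}Z_j=O(Y_r)$. This completes the proof.

\medskip
We next show that no algorithm can do substantially better than to find the keys one at a time.

\begin{theorem}\label{thm:queries}
Assume (\ref{eq:param}), with $m$ larger than an absolute constant. A quantum algorithm that outputs a ground state of $E$ with probability at least $1/3$, averaged over the keys, makes $\Omega(r\sqrt m)$ queries. A randomized algorithm with the same guarantee makes $\Omega(rm)$ energy queries.
\end{theorem}
\noindent
{\bf Proof:} The value $E(x)$ depends on the keys only through the set of keys that $y$ matches. Let $E^{(j)}(x)$ be the value obtained by treating key $j$ as unmatched. It does not depend on $k_j$. The two values can differ only if $y$ matches key $j$ and $y\in X_l$ for some $l$ with $j\le l\le j+5$. Hence, for $0\le i<j$, any $x$, and any fixed $k_1,\ldots,k_i$,
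\begin{equation}\label{eq:rare}
\Pr\big[E(x)\ne E^{(j)}(x)\big]\le\epsilon_{j-i}\,,
\end{equation}
where $\epsilon_t=1/m$ for $t\le5$ and $\epsilon_t=36/m^5$ for $t\ge6$.

Let $\cQ$ be a query, and let $\cQ^{(j)}$ be the same query for $E^{(j)}$. Both are block diagonal with respect to the keys, to $x$, and to any control registers. For a fixed $x$ and fixed controls, their blocks satisfy
\begin{equation}\label{eq:blocks}
\Ex\big[\,\|\cQ_{k,x}-\cQ^{(j)}_{k,x}\|^2\,\big|\,k_1,\ldots,k_i\big]\le16\,\epsilon_{j-i}\,.
\end{equation}
For energy queries this is immediate from (\ref{eq:rare}). For the update (\ref{eq:update}), the squared norm is at most
\[
8\,\big\||p_x\>-|p_x^{(j)}\>\big\|^2\le16\sum_{x'\ne x}|p_{xx'}-p^{(j)}_{xx'}|\,.
\]
Each of the $n$ terms is at most $1/(2n)$, and it is nonzero with probability at most $2\epsilon_{j-i}$.

We use an adversary argument \cite{Ambainis} with the keys held in an extra register, initially in uniform superposition. As in \cite{Zhandry}, we track which keys have left that state. Let $\Pi_i$ project each of the keys $i+1,\ldots,r$ onto the uniform superposition. Put $\Xi_0=\Pi_0$, $\Xi_i=\Pi_i-\Pi_{i-1}$, and
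\[
\Gamma=\sum_{i=0}^ri\,\Xi_i\,.
\]
The expectation of $\Gamma$ starts at zero and is changed only by queries.

Let $j>i$. Key $j$ is uniform in the range of $\Xi_i$ and orthogonal to uniform in the range of $\Xi_j$. Since $\cQ^{(j)}$ does not act on this key, $\Xi_j\cQ^{(j)}\Xi_i=0$. By (\ref{eq:blocks}),
\[
\|\Xi_j\cQ\,\Xi_i\|\le\|(\cQ-\cQ^{(j)})\Pi_i\|\le4\sqrt{\epsilon_{j-i}}\,.
\]
Queries are Hermitian, so the same bound holds for $\Xi_i\cQ\,\Xi_j$. For a fixed difference $j-i$, these operators have mutually orthogonal domains and mutually orthogonal ranges. As $r\le m$,
\[
\|[\Gamma,\cQ]\|\le8\sum_{t=1}^rt\sqrt{\epsilon_t}=O(m^{-1/2})\,.
\]
After $T$ queries, the state $\Psi$ thus satisfies $\<\Psi|\Gamma|\Psi\>=O(T/\sqrt m)$.

Let $G$ project onto the event that the output has $y\in X_r$. A fixed $y$ lies in $X_r$ with probability at most $6/m^5$ over the last six keys, so $\|G\Pi_{r-6}\|^2\le6/m^5$. Success requires $\|G\Psi\|^2\ge1/3$, and hence $\|(I-\Pi_{r-6})\Psi\|\ge1/2$. It follows that $\<\Psi|\Gamma|\Psi\>\ge(r-5)/4$, which gives $T=\Omega(r\sqrt m)$.

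For the classical bound, we may assume that the algorithm is deterministic, that it makes $T\le rm$ queries, and that its last query is its output. Divide the keys into $r/6$ consecutive groups of six, all initially closed. We simulate a query as follows. Test whether $y$ matches any key of the first closed group. If so, open that group and test the next one. Once a test fails, or no closed group is left, answer as if no key in a closed group were matched.

Just after a failed test, the keys in all later groups are still uniform given the history. A window of six keys cannot contain both a later key and an opened one. So the answer can be wrong only if $y$ matches five of the later keys within one window. The same event is necessary for $y\in X_r$ while a group remains closed. Its probability is at most $6r/m^5$ per query. Therefore the simulation opens all groups with probability at least $1/3-6rT/m^5\ge1/4$.

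When a group is first tested, its keys are uniform. As long as its tests fail, the queries do not depend on these keys. So it opens within $m/100$ tests with probability at most $0.06$. By Markov's inequality, the probability that at least half of the groups open this quickly is at most $0.12$. Some run therefore opens all groups and spends more than $m/100$ tests on each of at least half of them. There are at most $T+r/6$ tests in total, so $T+r/6\ge rm/1200$. This completes the proof.

\section{Optimal quantum simulated annealing}

The matching algorithm works for Gibbs distributions on any finite set.

\begin{theorem}\label{thm:upper}
Let $E$ take values in $[0,h]$ on a set of $d\ge2$ states, and let $0<\epsilon\le1$. Suppose that for every $t\in[0,\beta]$ we have a reversible chain with stationary distribution $\pi_t$ and spectral gap at least $\delta$. Then $|\pi_\beta\>$ can be prepared with error at most $\epsilon$ in norm using
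\[
O\left(1+\frac1{\epsilon^2}\sqrt{\frac{\ln d}\delta\,\ln\Big(1+\frac{\beta h}{\ln d}\Big)}\right)
\]
temperature-controlled quantum updates and their inverses. For the Metropolis chains of Section~II, the same bound holds for energy queries.
\end{theorem}
\noindent
{\bf Proof:} Assume $\beta>0$. Put $\beta_*=(\ln d)/h$ and $L=\ln(1+\beta/\beta_*)$. For an integer $J\ge\max\{L,\,4L\ln d/\epsilon\}$, use the schedule
\[
\beta_j=\beta_*(e^{jL/J}-1),\qquad j=0,\ldots,J\,.
\]
Let $\psi_j=|\pi_{\beta_j}\>$, and let $z(t)$ be the logarithm of the partition function. Since $z$ is convex,
\begin{align*}
\ln\frac1{o_j}&=\frac{z(\beta_j)+z(\beta_{j+1})}2-z\Big(\frac{\beta_j+\beta_{j+1}}2\Big)\\
&\le\frac{\beta_{j+1}-\beta_j}4\,\big(z'(\beta_{j+1})-z'(\beta_j)\big)\,.
\end{align*}
We have $\beta_{j+1}-\beta_j\le2(L/J)(\beta_j+\beta_*)$, so
\[
\sum_j\ln\frac1{o_j}\le\frac L{2J}\int_0^\beta(t+\beta_*)z''(t)\,dt\le\frac{L\ln d}J\,.
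\]
The last step holds because $\int tz''$ is the decrease in entropy, which is at most $\ln d$, and $\int z''$ is the decrease in mean energy, which is at most $h$. We can thus apply Lemma~\ref{lem:prep} with $\sigma=L\ln d/J$, once we have suitable reflections.

Given quantum updates, let $\cA$ be spanned by the states $|x\>|0\>$ and take $R_j=U_{\beta_j}^\dagger SU_{\beta_j}$, where $S$ is the swap. The compression of $R_j$ to $\cA$ has entries $\sqrt{p_{xx'}p_{x'x}}$. It is similar to the transition matrix and fixes $\psi_j$, so the hypotheses hold.

Given energy queries, we use a register for the proposed move, as in \cite{Lemieux}. Let $\cK=\C^\Omega\otimes\C^n$, and let $\cA$ be the subspace in which the second factor is uniform. Write $\pi=\pi_{\beta_j}$. For each edge $\{x,x'\}$ in direction $i$, let $R_j$ act on the span of $|x,i\>$ and $|x',i\>$ as the reflection around
\[
\sqrt{\pi(x)}\,|x,i\>+\sqrt{\pi(x')}\,|x',i\>\,.
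\]
Computing and erasing the two energies takes four queries, for all $j$ at once. This reflection fixes $\psi_j$. For $\xi\in\cA$ with amplitudes $\sqrt{\pi(x)}F(x)$,
\[
\<\xi|I-R_j|\xi\>=\frac2n\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\,|F(x)-F(x')|^2.
\]
This is at least $\cD_\pi(F)/n$, so (\ref{eq:gaptau}) gives the required inequality.

\medskip
The final inverse temperature in \cite{WA} is of order $(\ln d)/\gamma$. The gap allows us to stop earlier.

\begin{lemma}\label{lem:stop}
For an $(n,K,\delta)$-instance, a sample from $\pi_\beta$ is a ground state with probability at least $1-e^{-\beta\gamma}/\delta$.
\end{lemma}
\noindent
{\bf Proof:} Let $G$ be the set of ground states. From any state in $G$, the chain leaves $G$ with probability at most $e^{-\beta\gamma}$. The Poincar\'e inequality for the indicator function of $G$ gives
\[
\delta\,\pi_\beta(G)\big(1-\pi_\beta(G)\big)\le\pi_\beta(G)\,e^{-\beta\gamma}\,.
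\]

\medskip
We can now combine the two bounds.

\begin{theorem}\label{thm:main}
There are absolute constants $c,K_0>0$ with the following property. Let $2^{-cn}\le\delta\le c/n$ and $K_0\le K\le2^n$, and let $\ell$ be given by (\ref{eq:ell}). Finding a ground state of every $(n,K,\delta)$-instance with probability at least $1/2$ has quantum query complexity
\[
\Theta\big(\ell/\sqrt\delta\big)
\]
and randomized query complexity $\Omega(\ell/\delta)$.
\end{theorem}
\noindent
{\bf Proof:} For the upper bound, apply Theorem~\ref{thm:upper} with $h=K\gamma$, $\beta=\ln(8/\delta)/\gamma$, and $\epsilon=1/8$, and measure. By Lemma~\ref{lem:stop}, the failure probability is at most $(\sqrt{1/8}+1/8)^2<1/2$.

For the lower bounds, let $m=2^b$ be the largest power of two not exceeding $c_1/\delta$. If $c$ is small enough, then $n$ is large, $m\ge n$, $b\le n/16$, and $b=\Theta(\ln(1/\delta))$. Put $B=Kb$, so that $\ell^2=\Theta(n\ln(1+B/n))$. We choose $s$ and a number $M\le n/2$, and let $r$ be the largest multiple of $6$ with $N=8(r+1)s\le M$.

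If $B\le e^4n$, take $M=B/200$ and $s=\lceil\sqrt M\rceil$. For large $K_0$, the left side of (\ref{eq:range}) is at most $e(B/40+26B/K)\le B$, and $r=\Theta(\sqrt B)$.

If $B>e^4n$, put $L=\ln(B/n)$, which lies in $[4,n]$. Take $M=n/2$ and $s=\lceil\sqrt{n/L}\rceil$. The left side of (\ref{eq:range}) is at most $5ne^{L/2}\le B$, and $r=\Theta(\sqrt{nL})$.

In both cases $r\ge12$, conditions (\ref{eq:param}) and (\ref{eq:range}) hold, and $r=\Theta(\ell)$. By Theorem~\ref{thm:gap}, $E+\gamma$ is an $(n,K,\delta)$-instance whenever the keys are good. An algorithm for the problem therefore succeeds on random keys with probability at least $\frac12(1-15/m^2)\ge1/3$. Theorem~\ref{thm:queries} now gives both lower bounds.

\medskip
The same construction determines the cost of Gibbs sampling.

\begin{cor}
Let $2^{-cn}\le\delta\le c/n$ and $K_0\le\beta h/\ln(8/\delta)\le2^n$. Consider the functions $E:\{0,1\}^n\to[0,h]$ whose Metropolis chains have gap at least $\delta$ at all temperatures. Sampling from $\pi_\beta$ within total variation distance $1/4$, and preparing $|\pi_\beta\>$ within $1/4$ in norm, both have quantum query complexity
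\[
\Theta\left(\sqrt{\frac n\delta\,\ln\Big(1+\frac{\beta h}n\Big)}\right).
\]
\end{cor}
\noindent
{\bf Proof:} Measuring the state yields a sample, so Theorem~\ref{thm:upper} gives both upper bounds. For the lower bounds, put $\gamma=\ln(8/\delta)/\beta$ and $K=h/\gamma$, and rescale the $(n,K,\delta)$-instances to this value of $\gamma$. By Lemma~\ref{lem:stop}, an approximate sample is a ground state with probability at least $5/8$. Now apply Theorem~\ref{thm:main}.

\medskip
{\it Conclusions and Discussions}.--- In the range of Theorem~\ref{thm:main}, the factor $1/\sqrt\delta$ in the ground-state algorithm of Wocjan and Abeyesinghe is optimal, and their schedule length can be replaced by $\ell$ but by nothing of smaller order. The square-root schedule length of \cite{SVV,HW} is thus a cost of the problem itself, even for algorithms that ignore the Markov chain.

These are statements about queries. Our hard Hamiltonians are nonlocal and have degenerate ground states, and the lower bounds say nothing about Ising models whose couplings are given explicitly. They do show that a faster general method must use more than the spectral gap and the two energy scales. We leave open the exact complexity for $K>2^n$, for $\delta<2^{-cn}$, and under the additional promise of a unique ground state.

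\begin{thebibliography}{99}

\bibitem{Somma} R.~D. Somma, S.~Boixo, H.~Barnum, and E.~Knill, Quantum simulations of classical annealing processes, Phys. Rev. Lett. {\bf 101}, 130504 (2008).

\bibitem{Szegedy} M.~Szegedy, Quantum speed-up of Markov chain based algorithms, in Proc. FOCS (2004).

\bibitem{WA} P.~Wocjan and A.~Abeyesinghe, Speed-up via quantum sampling, Phys. Rev. A {\bf 78}, 042336 (2008); arXiv:0804.4259.

\bibitem{HW} A.~W. Harrow and A.~Y. Wei, Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions, in Proc. SODA (2020); arXiv:1907.09965.

\bibitem{SVV} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda, Adaptive simulated annealing: a near-optimal connection between sampling and counting, J. ACM {\bf 56}(3) (2009); arXiv:cs/0612058.

\bibitem{CAG} A.~Cornelissen, S.~Apers, and S.~Gribling, Improved quantum volume estimation with transducers and amortized quantum walks, arXiv:2609.40217.

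\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu, Taming quantum time complexity, Quantum {\bf 8}, 1444 (2024).

\bibitem{WFS} Y.~Wang, D.~Stilck Fran\c{c}a, and S.~Slezak, Improved adaptive estimation of quantum partition functions with Heisenberg scaling, arXiv:2610.06197.

\bibitem{Guo} H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang, Optimal simulated annealing for partition function estimation, arXiv:2609.20337.

\bibitem{BS} S.~Boixo and R.~D. Somma, Necessary condition for the quantum adiabatic approximation, Phys. Rev. A {\bf 81}, 032308 (2010).

\bibitem{Chen} B.~Chen, M.~Gao, X.~Wang, and S.~Zhou, Optimal query complexity for ground-state preparation, arXiv:2609.35668.

\bibitem{Olivucci} E.~Olivucci {\it et al.}, Provable quantum-classical separation for continuous Gibbs sampling, arXiv:2608.24527.

\bibitem{Aldous} D.~Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab. {\bf 11}, 403 (1983).

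\bibitem{Aaronson} S.~Aaronson, Lower bounds for local search by quantum arguments, SIAM J. Comput. {\bf 35}, 804 (2006).

\bibitem{Zhang} S.~Zhang, New upper and lower bounds for randomized and quantum local search, in Proc. STOC (2006).

\bibitem{BD} R.~Bubley and M.~Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, in Proc. FOCS (1997).

\bibitem{MR} N.~Madras and D.~Randall, Markov chain decomposition for convergence rate analysis, Ann. Appl. Probab. {\bf 12}, 581 (2002).

\bibitem{Ambainis} A.~Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. {\bf 64}, 750 (2002).

\bibitem{Zhandry} M.~Zhandry, How to record quantum queries, and applications to quantum indifferentiability, in Proc. CRYPTO (2019).

\bibitem{Lemieux} J.~Lemieux, B.~Heim, D.~Poulin, K.~Svore, and M.~Troyer, Efficient quantum walk circuits for Metropolis-Hastings algorithm, Quantum {\bf 4}, 287 (2020).

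\end{thebibliography}

\end{document}
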